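# The Limits of the Instrumental Variable Method for Local Average Treatment Regime Effects under Bounded Carry-Over

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well bounded instruments, one per period, can identify the effect of a sequence of binary treatments on a binary outcome when compliance carries over between periods. Pham and Chen (2016) identify local average treatment regime effects (LATRE) by ruling out carry-over. We keep monotonicity and allow any carry-over confined to a window of size $\gamma$ around a user's unobserved resistance to treatment. We assume that every pattern of carry-over occurs at every level of resistance, that outcome probabilities are interior, and that the regimes compared do not all agree in any period. Treating the law of compliance as known, we minimize the width of the identified set over all weighted subpopulations.

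With continuous instruments and small $\gamma$, exactly three cases occur. The smallest width is zero, $\exp(-\Theta(1/\gamma))$, or $\Theta(\gamma^k)$ for an explicit integer $k$. It is zero only when carry-over acts as a threshold shift common to all users. Otherwise, for two opposite regimes, the same data can arise when every compliance type gains and when every type loses. In a $T$-period habit model with uniform resistance and nondegenerate i.i.d. habit coefficients, the smallest width has order $\min(1,\gamma T)$ with binary instruments and $\min(1,\gamma\sqrt T)$ with continuous ones.

*Keywords:* instrumental variable regime, treatment regime, endogenous selection, state dependence, partial identification, negative weights.

## 1 Introduction

Instruments are useful because they identify an average effect for some group without restricting how effects vary across people (Imbens and Angrist, 1994). Pham and Chen (2016) extend this result to treatment sequences. They use an instrumental variable regime (IVR), with one instrument per period, and weights in the style of Abadie (2003). Their model requires each treatment to respond to its own instrument alone. This restriction is often doubtful, because taking a treatment can change the willingness to take the next one.

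Later work shows that particular complier effects fail to be identified in richer models (Sojitra and Syrgkanis, 2024). Such results leave open whether another subpopulation, a finer instrument, or better knowledge of behavior would succeed. They also do not say how much is lost when carry-over is small. We address these questions by studying the *best identified* local effect, over all nonnegative weightings of compliance types.

We use the advertising example of Pham and Chen. The instrument $Z_j$ is the prominence of the ad shown in period $j$, the treatment $W_j$ records a click, and the outcome $Y$ records a final purchase. Users may form habits, tire of ads, or plan several clicks together. These effects operate within distance $\gamma$ of the user's resistance, and users of each kind occur at all levels of resistance.

Under the assumptions of Section 2, with continuous instruments and small $\gamma$, our main theorem separates three cases.

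1. If carry-over only moves thresholds, by amounts common to all users, then a LATRE is point identified.
2. If carry-over is homogeneous, in a sense defined below, but has any other form, then every identified average effect has negative weights. This includes a known and arbitrarily small complementarity between two clicks. However, some LATRE is identified up to an exponentially small error.
3. If carry-over is heterogeneous, then no weighted average is identified, even with negative weights. The smallest error has order $\gamma^k$, where $k$ is the first order at which users differ.

The upper and lower bounds match, up to the constant in the exponent in the second case. Within this class of models we also obtain a converse to Pham and Chen's result. With binary instruments, all regimes can be compared on one subpopulation only if there is no carry-over.

Section 2 sets up the model, and Section 3 illustrates the three cases with two periods. Section 4 states the general results. Section 5 finds the dependence on the horizon in a habit model. Section 6 discusses related work and limitations. Proofs are in the appendices.

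## 2 The Instrumental Variable Regime Model with Carry-Over

There are $T\ge2$ periods. A regime is a vector $w\in\{0,1\}^T$, and $Y(w)\in\{0,1\}$ is its potential outcome. The instrument $Z$ has support $\mathcal Z=\prod_j\mathcal Z_j$, where each $\mathcal Z_j\subseteq[-1,1]$ is compact. We observe $(Z,W,Y)$. Everything may be read conditionally on initial covariates.

A user's compliance type consists of a *resistance* $V\in\mathbb R^T$ and a *pattern* $\theta$ from an arbitrary probability space. Her potential treatments are

$$W(z)=D_\theta\big((z-V)/\gamma\big),$$

where $D_\theta:\mathbb R^T\to\{0,1\}^T$ is jointly measurable in $\theta$ and its argument, and $0<\gamma\le\gamma_0$.

**Assumption 2.1** (IVR Validity). $W=W(Z)$, $Y=Y(W)$, and $Z$ is independent of $(V,\theta,\{Y(w)\}_w)$.

**Assumption 2.2** (Bounded Carry-Over). $D_{\theta,j}(x)=1$ if $x_j\ge1$, and $D_{\theta,j}(x)=0$ if $x_j\le-1$. Truncating the coordinates of $x$ to $[-1,1]$ does not change $D_\theta(x)$.

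Thus an instrument at distance $\gamma$ or more from the resistance settles that period's click, and moving it further changes nothing. Inside the window it may affect any period.

**Assumption 2.3** (Monotonicity). $D_{\theta,j}(x)$ is nondecreasing in $x_j$.

**Assumption 2.4** (Unrestricted Resistance). Given $\theta$, the vector $V$ has a density $f_\theta$ on $Q=[-M,M]^T$, where $M>1+\gamma_0$. On $Q$ these densities lie between two positive constants.

This assumption allows $V$ and $\theta$ to be dependent. It implies that each period has always-takers and never-takers.

**Assumption 2.5** (Interior Outcomes). For some $\eta>0$, the functions $m_w(V,\theta)=\mathbb E[Y(w)\mid V,\theta]$ take values in $[\eta,1-\eta]$.

Fix a set $\mathcal A$ of regimes to be compared. We assume throughout that **both treatment values occur in $\mathcal A$ in every period**. Leading examples are the set of all regimes and a pair of opposite regimes, such as always clicking and never clicking.

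A *weight* is an integrable function $\omega(V,\theta)$ with mean one. It defines the effects

$$\tau_\omega^{w,w'}=\mathbb E\big[\omega\,(m_w-m_{w'})\big],\qquad w,w'\in\mathcal A.$$

When $\omega\ge0$ we call them LATREs. The effect for any group of compliance types is a special case.

The identified set of $\tau_\omega^{w,w'}$ consists of its values over all $[0,1]$-valued functions $m$ that reproduce the law of $(Z,W,Y)$. In this definition the patterns and the law of $(V,\theta)$ are known, which makes lower bounds stronger. Section 4.4 explains how much of that knowledge the upper bounds use. Let $\operatorname{wid}(\omega)$ be the largest length of these sets over $w,w'\in\mathcal A$, and put

$$\Delta=\inf_{\omega\ge0}\operatorname{wid}(\omega).$$

The data restrict $m$ exactly through

$$\mathbb E\big[Y1\{W=w\}\mid Z=z\big]=\mathbb E\big[m_w1\{W(z)=w\}\big],\qquad z\in\mathcal Z. \tag{2.1}$$

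The right side is continuous in $z$ because $V$ has a conditional density.

We say there is *no anticipation* if $D_{\theta,j}$ depends only on $x_1,\dots,x_j$. In that case our lower bounds also cover designs that randomize $Z_j$ given past instruments and clicks, since their likelihood depends on $m$ only through (2.1).

## 3 Identification Results for the Two-Period Model

The conclusions in this section are instances of the theorems in Section 4.

### 3.1 A Common Habit

Let

$$W_1=1\{z_1\ge V_1\},\qquad W_2=1\{z_2+\gamma\theta W_1\ge V_2\}, \tag{3.1}$$

with the same $\theta\in(-1,1)$ for everyone. When studying a regime with $w_1=1$, we can cancel the habit by lowering $z_2$ by $\gamma\theta$. After this compensation, a double difference of (2.1) isolates the users whose $V$ lies in a rectangle. The rectangle is the same for all four regimes. A LATRE is therefore identified if the support contains the compensated values.

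### 3.2 A Common Complementarity

Suppose users see both instruments and maximize

$$(z_1-V_1)w_1+(z_2-V_2)w_2+\gamma\theta w_1w_2,$$

with a known common $\theta\in(0,1)$ and ties resolved toward clicking. In the coordinates $x=(z-V)/\gamma$, regimes $(1,0)$ and $(0,1)$ are chosen on quadrants. Compensation identifies a local contrast between them.

Regime $(0,0)$ is chosen on $\{x_1<0,\ x_2<0,\ x_1+x_2<-\theta\}$, a quadrant with its corner cut off. The transform of this set, defined in (4.1) below, satisfies

$$L_{00}(t,t)=(1-t\theta)e^{t\theta},$$

which vanishes at $t=1/\theta$. As a result, a small multiple of the positive function $e^{(v_1+v_2)/(\gamma\theta)}/f_\theta(v)$ can be added to $m_{00}$ without changing the data, after a correction among noncompliers. No LATRE of $(1,1)$ against $(0,0)$ is identified. The exponential range of this function explains why $\Delta$ is nevertheless very small.

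### 3.3 A Heterogeneous Habit

Return to (3.1). Let $\theta$ be nondegenerate with mean zero, and let $V$ be uniform and independent of it. Adding $\theta V_2$ to $m_{00}$ changes no observed mean. Adding $\theta(V_2-\gamma\theta)$ to $m_{11}$ also changes none, after a boundary correction. Together these changes lower the effect by $\gamma\theta^2$, which has the same sign for everyone. Here $\Delta$ has order $\gamma$.

## 4 Main Identification Results

### 4.1 First Step: The Corner of a Choice Region

Write $s=2w-\mathbf 1$ and $R_w=\{x:D_\theta(x)=w\}$, suppressing $\theta$. We call $R_w$ an *orthant with corner $a$* if, up to a Lebesgue null set, it equals $\{x:s_j(x_j-a_j)>0\text{ for all }j\}$. For $\xi$ with every $s_j\xi_j>0$, define

$$L_w(\xi)=\prod_j|\xi_j|\int_{R_w}e^{-\xi\cdot x}\,dx. \tag{4.1}$$

For an orthant, $L_w(\xi)=e^{-\xi\cdot a}$. The following lemma shows that the sign change in Section 3.2 occurs for every other region.

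**Lemma 4.1.** *Under Assumptions 2.2 and 2.3, $L_w$ extends to an entire function with $L_w(0)=1$. If $R_w$ is not an orthant, then $L_w(\xi)<0$ for some $\xi\in\mathbb R^T$.*

Expand the ratios $L_w/L_{w'}$, for $w,w'\in\mathcal A$, in Taylor series at zero. Their coefficients are functions of $\theta$. Let $k\ge1$ be the smallest degree at which some coefficient is not almost surely constant. If there is no such degree, set $k=\infty$ and call the carry-over *homogeneous*. This holds whenever all users share one pattern.

Call the carry-over *rigid* if, almost surely, each $R_w$ with $w\in\mathcal A$ is an orthant with corner $a(\theta)+d_w$, where the offsets $d_w$ are nonrandom. Equivalently, the carry-over is homogeneous and these regions are almost surely orthants.

### 4.2 The Best Identified Local Effect

The constants $c,C>0$ in this subsection may depend on every ingredient of the model except $\gamma$.

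**Theorem 4.2.** *Let Assumptions 2.1–2.5 hold and let $\mathcal Z=[-1,1]^T$. Exactly one of the following cases applies.*

*(i) The carry-over is rigid. Then $\Delta=0$ for $\gamma<1$, and the infimum is attained.*

*(ii) The carry-over is homogeneous but not rigid. Then*

$$c\,e^{-C/\gamma}\le\Delta\le C\,e^{-c/\gamma}.$$

*For all small $\gamma$, some weight that takes negative values has width zero.*

*(iii) The order $k$ is finite. Then*

$$c\,\gamma^k\le\Delta\le C\,\gamma^k,$$

*and no weight has width zero, even if negative values are allowed.*

*The lower bounds hold for every $\mathcal Z\subseteq[-1,1]^T$. The upper bounds in (ii) and (iii) are achieved by weights $0\le\omega\le C$.*

The last sentence means that the relevant subpopulation does not vanish as $\gamma\to0$.

Every finite order occurs. Section 3.3 has $k=1$. For higher orders, let $D_{\theta,j}(x)=1\{x_j>0\}$, except that the last click is skipped when $x\in(0,\theta)^T$, with $\theta\in(0,1)$ nondegenerate. Then $L_{\mathbf 0}=1$ and $L_{\mathbf 1}=1-\prod_j(1-e^{-\theta\xi_j})$, so $k=T$ for $\mathcal A=\{\mathbf 0,\mathbf 1\}$.

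The ambiguity in cases (ii) and (iii) can affect all types in the same direction.

**Theorem 4.3.** *Let Assumptions 2.1–2.4 hold, let $\mathcal A=\{w,w'\}$ with $w'=\mathbf 1-w$, and suppose the carry-over is not rigid. There are two populations with the given law of compliance and the same observed law, for every $\mathcal Z$, such that:*

- *in the first, $Y(w)\ge Y(w')$ for every user and $m_w-m_{w'}\ge\delta$ for every type;*
- *in the second, $Y(w)\le Y(w')$ for every user and $m_w-m_{w'}\le-\delta$ for every type.*

*Here $\delta=ce^{-C/\gamma}$ in case (ii) and $\delta=c\gamma^k$ in case (iii).*

### 4.3 Point Identification with General Instruments

**Theorem 4.4.** *Under Assumptions 2.1–2.5, some $\omega\ge0$ has width zero if and only if the carry-over is rigid and each set*

$$\mathcal M_j=\bigcap_{w\in\mathcal A}(\mathcal Z_j-\gamma d_{w,j}),\qquad j=1,\dots,T,$$

*contains at least two points.*

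**Corollary 4.5.** *Let Assumptions 2.1–2.5 hold and let $\mathcal A=\{0,1\}^T$. The following statements hold up to null sets.*

*(a) With binary instruments, some $\omega\ge0$ has width zero if and only if each $W_j(z)$ depends on $z_j$ alone.*

*(b) Suppose $\mathcal Z=[-1,1]^T$, $\gamma<1$, and there is no anticipation. Then some $\omega\ge0$ has width zero if and only if*

$$W_j=1\{z_j>U_j+c_j(W_1,\dots,W_{j-1})\}$$

*for a user-specific vector $U$ and functions $c_j$ common to all users.*

### 4.4 What the Analyst Needs to Know

The estimands constructed in Appendices C and D use only $\gamma$ and the common part of the ratios $L_w/L_{w'}$. They do not use the distribution of $V$. When $k=1$ they use nothing about the patterns. When there is a single pattern, the ratios can be recovered from the first stage under a condition that covers, for example, truncated normal resistance.

**Proposition 4.6.** *Let Assumptions 2.1–2.4 hold with $\mathcal Z=[-1,1]^T$ and $\gamma<1/2$. Suppose all users share one pattern, and the density of $V$ agrees on $(-1,1)^T$ with an integrable real-analytic function on $\mathbb R^T$. Then every one-pattern model with the same $\gamma$ and the same probabilities $P(W=w\mid Z=z)$ has the same ratios $L_w/L_{w'}$.*

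## 5 Application

### 5.1 Setup

Theorem 4.2 holds $T$ fixed. To study long campaigns, consider

$$W_j=1\{z_j+\gamma\theta_jW_{j-1}\ge V_j\},\qquad W_0=0,\quad\theta_1=0. \tag{5.1}$$

The coefficients $\theta_j\in(-1,1)$ are independent, with arbitrary distributions. The resistance is uniform on $[-2,2]^T$ and independent of $\theta$, and $\gamma\le1/2$. Independence across periods parallels Assumption 2.5 of Pham and Chen. We compare always clicking with never clicking.

### 5.2 Result

**Theorem 5.1.** *In this model, let Assumptions 2.1 and 2.5 hold, and let $\theta'$ be an independent copy of $\theta$. Put*

$$\rho=\begin{cases}\mathbb E\min\{1,\gamma\|\theta\|_1\}&\text{if }\mathcal Z=\{-1,1\}^T,\\[2pt] \mathbb E\min\{1,\gamma\|\theta-\theta'\|_2\}&\text{if }\mathcal Z=[-1,1]^T.\end{cases}$$

*Then $\eta\rho/130\le\Delta\le2\pi\rho$ for every $T$.*

Suppose $\theta_2,\dots,\theta_T$ have a fixed nondegenerate distribution. Then binary instruments give a narrow interval only while $T\ll1/\gamma$. Continuous instruments extend this range to $T\ll1/\gamma^2$, and no support inside $[-1,1]^T$ extends it further. These statements concern identified sets and do not include sampling error.

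## 6 Conclusions

Identification without carry-over appears in Miquel (2002), Pham and Chen (2016), Blackwell (2017) and Picchetti (2026). Heckman and Navarro (2007) and Han (2021) obtain dynamic effects under further support or outcome restrictions. Sojitra and Syrgkanis (2024) allow history dependence under one-sided noncompliance. They identify effects of treating once and show that the always-treat complier effect is generally not identified.

The sufficiency half of Theorem 4.4 is a finite-difference form of the mixed-derivative formula of Lee and Salanié (2018). Hoshino and Yanagi (2020) use the same quadrant argument in a two-player game. They handle the other two regions with separate variation in four thresholds, and they single out unobserved heterogeneity in the interaction as an open problem.

Goff (2024) characterizes identification with finitely many instrument values by a row-space condition and enumerates small models. For two cross-randomized treatments, he shows that identifying a complier interaction effect requires separate take-up decisions. This is the closest precedent for Corollary 4.5(a). Navjeevan, Pinto and Santos (2023) give a general criterion for identification of a given functional. Mogstad, Santos and Torgovitsky (2018) and Kamat, Norris and Pecenco (2023) compute bounds for a given target. Our contribution is the classification for every horizon, together with the order of the smallest width over all nonnegative weights. The link between real zeros of a transform and the absence of nonnegative convolutions is classical; see Diamond and Essén (1978).

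Our assumptions exclude one-sided noncompliance, observed intermediate outcomes, and effects of an instrument that keep growing far from the user's resistance. For regimes that agree in some period, the proofs of case (iii) and of the upper bounds apply unchanged. We do not classify point identification in the remaining homogeneous cases for such regimes.

## Appendix A: Two Identities and Proof of Lemma 4.1

### A.1 The Identities

Put $\sigma_w=\prod_js_j$, $\partial_S=\prod_{j\in S}\partial_j$ and $\partial=\partial_1\cdots\partial_T$. Let $(x_S,s)$ denote the point equal to $x$ on $S$ and to $s$ off $S$. By Assumption 2.2, $R_w$ is the disjoint union over $S\subseteq\{1,\dots,T\}$ of the sets

$$\{x:\ x_S\in(-1,1)^S,\ (x_S,s)\in R_w,\ s_jx_j\ge1\text{ for }j\notin S\}. \tag{A.1}$$

For smooth $\psi$ define

$$\Lambda_w\psi=\sum_S\prod_{j\in S}(-s_j)\int_{[-1,1]^S}1_{R_w}(x_S,s)\,\partial_S\psi(x_S,s)\,dx_S. \tag{A.2}$$

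The term $S=\emptyset$ is $\psi(s)$. Integrating out the coordinates off $S$ in each set (A.1) gives

$$\Lambda_w\psi=(-1)^T\sigma_w\int_{R_w}\partial\psi. \tag{A.3}$$

This holds if $\psi$ has compact support, and also if $\psi=e^{-\xi\cdot x}$ with every $s_j\xi_j>0$. Hence $L_w(\xi)=\Lambda_w[e^{-\xi\cdot x}]$.

By (A.2), this function is entire and equals one at zero. Uniformly in $\theta$, it is bounded on compact subsets of $\mathbb C^T$ and satisfies $|L_w(it)|\le C(1+|t|)^T$ for real $t$. Each Taylor coefficient of $L_w$ and of $1/L_w$ is therefore bounded in $\theta$.

Define the operators

$$N_wG(z)=\Lambda_w[G(z-\gamma\,\cdot)],\qquad N_w^*\phi(v)=\Lambda_w[\phi(v+\gamma\,\cdot)].$$

The first multiplies $e^{\xi\cdot z/\gamma}$ by $L_w(\xi)$ and acts on polynomials as $L_w(\gamma\nabla)$. The second has Fourier multiplier $L_w(-i\gamma t)$. For smooth compactly supported $G$ and $\phi$, changing variables in (A.3) gives

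$$\begin{aligned}\int1_{R_w}\Big(\frac{z-v}\gamma\Big)\partial G(v)\,dv&=\sigma_wN_wG(z),\\ \int1_{R_w}\Big(\frac{z-v}\gamma\Big)\partial\phi(z)\,dz&=(-1)^T\sigma_wN_w^*\phi(v).\end{aligned} \tag{A.4}$$

### A.2 The Sign Change

Replacing $(x_j,D_j)$ by $(-x_j,1-D_j)$ preserves the assumptions, so take $w=\mathbf 1$. Let $u_S(x_S)=1_{R_w}(x_S,\mathbf 1)$. For a single period, $u_{\{j\}}(x_j)=D_{\theta,j}(x_j,\mathbf 1)$. By monotonicity this equals $1\{x_j>a_j\}$ almost everywhere, for some $a_j\in[-1,1]$.

Suppose $R_w$ is not an orthant. Choose a minimal $S$ for which

$$g=u_S-\prod_{j\in S}1\{x_j>a_j\}$$

is not almost everywhere zero. Then $|S|\ge2$. Both terms vanish where some $x_j<-1$. By minimality, they agree almost everywhere where some $x_j>1$. So $g$ is supported in $[-1,1]^S$.

Set $\xi_j=0$ off $S$. Then (A.2) reduces to the same formula for $u_S$ in dimension $|S|$, and so

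$$e^{\xi\cdot a}L_w(\xi)=1+\prod_{j\in S}\xi_j\int g(a_S+y)e^{-\xi_S\cdot y}\,dy. \tag{A.5}$$

This holds first for positive $\xi_S$, and then for all $\xi_S$ because both sides are entire. The function $g(a_S+y)$ is nonpositive on the positive orthant and nonnegative elsewhere.

Suppose it is not null on $\{y_i<0\}$ for some $i$. Take $\xi_i=\lambda$, a second coordinate in $S$ equal to $-1$, and the rest of $\xi_S$ equal to $1$. As $\lambda\to\infty$, the integral over $\{y_i<0\}$ tends to $+\infty$ and the remaining integral stays bounded. The prefactor is $-\lambda$, so (A.5) tends to $-\infty$.

Otherwise the function is nonpositive, not null, and supported in the positive orthant. Take two coordinates of $\xi_S$ equal to $-\lambda$ and the rest equal to $1$. The prefactor is $\lambda^2$ and the integral tends to $-\infty$. ∎

## Appendix B: Lower Bounds in Theorem 4.2 and Proof of Theorem 4.3

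Call a bounded family $h=(h_w(V,\theta))_w$ *invisible* if $\mathbb E[h_w1\{W(z)=w\}]=0$ for all $w$ and all $z\in\mathcal Z$. Components that we do not specify are zero. Let $\Gamma(\omega)$ be the supremum of $\mathbb E[\omega(h_w-h_{w'})]$ over $w,w'\in\mathcal A$ and invisible $h$ with $|h|\le1$.

For such $h$, both $m+\eta h$ and $m-\eta h$ reproduce the data. Conversely, the difference of two functions that reproduce the data is invisible. Hence

$$2\eta\,\Gamma(\omega)\le\operatorname{wid}(\omega)\le\Gamma(\omega). \tag{B.1}$$

The families constructed in this appendix are invisible on $[-1,1]^T$, and therefore for every $\mathcal Z$.

Let $B=[-1-\gamma_0,1+\gamma_0]^T$. Fix a smooth $\chi$ that equals one near $B$ and is supported in the interior of $Q$. For smooth $G_\theta$ and $z\in[-1,1]^T$, (A.4) gives

$$\mathbb E\Big[\frac{\partial(\chi G_\theta)(V)}{f_\theta(V)}1\{W(z)=w\}\Big]=\sigma_w\mathbb E[N_wG_\theta(z)]. \tag{B.2}$$

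### B.1 Case (ii)

For some $w\in\mathcal A$, the region $R_w$ fails to be an orthant with positive probability. By Lemma 4.1, continuity and countability, there is a rational $\xi^0$ with nonzero coordinates such that $P(L_w(\xi^0)<0)>0$.

Let $b(\theta)=1+\lambda1\{L_w(\xi^0)<0\}$, with $\lambda$ so large that $\mathbb E[bL_w(\xi^0)]<0$. Since $\mathbb E[bL_w(0)]>0$, there is $\xi=t\xi^0$ with $0<t<1$ and $\mathbb E[bL_w(\xi)]=0$. Put

$$G_\theta(v)=\frac{b(\theta)\gamma^T}{\prod_j\xi_j}\,e^{\xi\cdot v/\gamma},\qquad h_w=\frac{\partial(\chi G_\theta)}{f_\theta}.$$

By (B.2), $h$ is invisible. On $B$ we have $h_w=be^{\xi\cdot v/\gamma}/f_\theta$, and everywhere $|h_w|\le Ce^{M\|\xi\|_1/\gamma}$. After rescaling, $|h_w|\le1/2$ everywhere and $h_w\ge\delta_0:=ce^{-C/\gamma}$ on $B$.

For a regime $u$, let $O_u$ be the set of $v\in Q$ with $(2u_j-1)v_j>1+\gamma_0$ for some $j$. These users never follow $u$, so $h_u$ may be changed freely on $O_u$. Both treatment values occur in $\mathcal A$ in every period, so $\bigcup_{u\in\mathcal A}O_u=Q\setminus B$.

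Let $\omega\ge0$ and $q=\mathbb E[\omega1\{V\notin B\}]$. The families $h_u=1_{O_u}$ give $\Gamma(\omega)\ge q/|\mathcal A|$. The family constructed above gives $\Gamma(\omega)\ge\delta_0-q$. Thus $\Gamma(\omega)\ge\delta_0/(1+|\mathcal A|)$, and (B.1) proves the lower bound.

### B.2 Case (iii)

Choose $w,w'\in\mathcal A$ and a nonconstant Taylor coefficient $r(\theta)$ of $L_w/L_{w'}$ of degree $k$. Put $b=r-\mathbb Er$, and form the formal power series $F=\mathbb E[b\,L_w/L_{w'}]$, with homogeneous parts $F_i$. Since $\mathbb Eb=0$, we have $F_i=0$ for $i<k$. One coefficient of $F_k$ is $\operatorname{Var}(r)>0$.

Take any polynomial $p$ and any bounded function $b_1(\theta)$, and let

$$q(z)=\mathbb E\Big[b_1(\theta)\int_Q1_{R_w}\Big(\frac{z-v}\gamma\Big)p(v)\,dv\Big].$$

On the piece (A.1), substitute $v_S=z_S-\gamma x_S$. Each other coordinate ranges over $-M\le s_jv_j\le s_jz_j-\gamma$. Thus $q$ agrees on $[-1,1]^T$ with a polynomial of degree at most $\deg p+T$, whose coefficients are bounded uniformly in $\gamma$.

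We claim that there is a polynomial $H$, with degree and coefficients bounded uniformly in $\gamma$, such that

$$F(\gamma\nabla)H=-\sigma_w\gamma^kq. \tag{B.3}$$

The operator $F_k(\nabla)$ maps homogeneous polynomials of degree $n+k$ onto those of degree $n$. Indeed, under the classical Fischer inner product $\langle g_1,g_2\rangle=(g_1(\nabla)g_2)(0)$, its adjoint is multiplication by $F_k$, which is injective. The degree $n$ part of (B.3) reads

$$F_k(\nabla)H_{n+k}=-\sigma_wq_n-\sum_{i\ge1}\gamma^iF_{k+i}(\nabla)H_{n+k+i}.$$

Solving from $n=\deg p+T$ downward, with fixed right inverses, proves the claim.

Now set

$$G_\theta=b(\theta)\,(1/L_{w'})(\gamma\nabla)H,\qquad h_{w'}=\frac{\partial(\chi G_\theta)}{f_\theta},\qquad h_w=h_{w'}+\frac{\gamma^kb_1p}{f_\theta}.$$

The series defining $G_\theta$ terminates, and $h$ is bounded uniformly in $\gamma$. We have

$$\mathbb E[N_{w'}G_\theta]=(\mathbb Eb)H=0,\qquad \mathbb E[N_wG_\theta]=F(\gamma\nabla)H.$$

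By (B.2) and (B.3), $h$ is invisible.

Take $b_1=p=1$ and rescale so that $|h|\le1$. Then $h_w-h_{w'}\ge c\gamma^k$ for every type, which proves the lower bound.

Next, suppose a signed weight has width zero. Then $\mathbb E[b_1(\theta)\int_Q\omega(v,\theta)p(v)\,dv]=0$ for all $b_1$ and $p$. For almost every $\theta$, the integrable function $\omega(\cdot,\theta)$ is therefore orthogonal to all monomials on $Q$. So it vanishes, contradicting $\mathbb E\omega=1$.

### B.3 Proof of Theorem 4.3

In case (iii), use the rescaled family from Section B.2. In case (ii), label the regimes so that Section B.1 applies to $w$. Reset $h_w=1$ on $O_w$, and put $h_{w'}=-1_{O_{w'}}$. This family is invisible and satisfies $h_w-h_{w'}\ge\delta_0$ everywhere.

In either case put $m^\pm=(1\pm h)/2$. Generate the potential outcomes as $Y(u)=1\{\upsilon\le m_u^\pm\}$, with one independent uniform variable $\upsilon$ per user. These two populations have the stated properties. ∎

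## Appendix C: Upper Bounds in Theorem 4.2 and Proof of Proposition 4.6

Case (i) is proved in Appendix D. For cases (ii) and (iii) we may take $\gamma$ small, because $\operatorname{wid}(1)\le2$.

For $\phi\in C_c^\infty((-1,1)^T)$, (2.1) and (A.4) show that the data determine

$$J_w(\phi):=(-1)^T\sigma_w\int\partial\phi(z)\,\mathbb E[Y1\{W=w\}\mid Z=z]\,dz=\mathbb E[m_wN_w^*\phi(V)]. \tag{C.1}$$

Replacing $Y$ by one shows that they also determine $\mathbb E[N_w^*\phi(V)]$.

### C.1 A Window That Stays Almost Positive

Fix a smooth probability density $\beta$ supported in $(-1/4,1/4)^T$. Fix a smooth $\chi_1$ that is supported in $(-3/4,3/4)^T$ and equals one on $[-1/2,1/2]^T$. Put

$$K(x)=\prod_j\frac{\varepsilon}{\pi\gamma}\operatorname{sech}\Big(\frac{\varepsilon x_j}\gamma\Big),\qquad\Phi=\beta*K,\qquad\phi=\chi_1\Phi.$$

The kernel $K$ is a probability density with mass $O(e^{-\varepsilon/(4\gamma)})$ outside $[-1/4,1/4]^T$. Placing derivatives on $\beta$ shows that each derivative of $\phi$ is bounded uniformly in $\gamma$. It also shows that each derivative of $\phi-\Phi$ is uniformly $O(e^{-\varepsilon/(4\gamma)})$. Placing derivatives on $K$ instead gives

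$$|\gamma^{|\alpha|}\nabla^\alpha\Phi|\le C_\alpha\varepsilon^{|\alpha|}\Phi,\qquad e^{-\varepsilon\|y\|_1}\le\frac{\Phi(v+\gamma y)}{\Phi(v)}\le e^{\varepsilon\|y\|_1}.$$

Let $\Pi$ be a product of at most $|\mathcal A|$ operators $N_u^*$, for any patterns. By (A.2), $\Pi\Phi(v)$ consists of one term $\Phi(v+\gamma y)$ and finitely many integrals of terms $\gamma^{|\alpha|}\nabla^\alpha\Phi(v+\gamma y')$ with $\alpha\ne0$. The shifts $y,y'$ and the domains of integration are bounded. Hence $|\Pi\Phi-\Phi|\le C\varepsilon\Phi$ for $\varepsilon\le1$. Fixing $\varepsilon$ small enough, we obtain

$$\Phi/2-Ce^{-c/\gamma}\le\Pi\phi\le C. \tag{C.2}$$

### C.2 The Estimands

We choose functions $\phi_w$ and write $\omega_w=N_w^*\phi_w(V)$. Fix $u\in\mathcal A$.

In case (ii), take a reference pattern $D^0$ with the common ratios, and put

$$\phi_w=\prod_{w'\in\mathcal A\setminus\{w\}}N_{w'}^{0*}\,\phi.$$

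For small $\gamma$ this function is supported in $(-1,1)^T$. Almost surely $L_wL^0_{w'}=L_{w'}L_w^0$, so comparing Fourier multipliers shows that all the $\omega_w$ coincide.

In case (iii), let $p_w$ be the Taylor polynomial of $L_u/L_w$ of degree $k-1$. It is nonrandom, and $p_u=1$. Put $\phi_w=p_w(-\gamma\nabla)\phi$. The function $L_wp_w-L_u$ has no terms of degree below $k$. The bounds in Appendix A.1 therefore give

$$|(L_wp_w-L_u)(-i\gamma t)|\le C\gamma^k(1+|t|)^{k+T}.$$

The Fourier transform of $\phi$ decays faster than every power, uniformly in $\gamma$. Thus $|\omega_w-\omega_u|\le C\gamma^k$.

In both cases (C.2) applies to $\omega_u$. It shows that $\omega_u\le C$, that the negative part of $\omega_u$ is at most $Ce^{-c/\gamma}$, and that $\mathbb E\omega_u\ge c$ for small $\gamma$. Set $\omega=\omega_u^+/\mathbb E\omega_u^+$. By (C.1), every $m$ that reproduces the data satisfies

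$$\left|\tau_\omega^{w,w'}-\frac{J_w(\phi_w)-J_{w'}(\phi_{w'})}{\mathbb E\omega_u}\right|\le\begin{cases}Ce^{-c/\gamma}&\text{in case (ii)},\\ C\gamma^k&\text{in case (iii)}.\end{cases}$$

The ratio is determined by the data, which proves the upper bounds. In case (ii), the weight $\omega_u/\mathbb E\omega_u$ has width zero. It must take negative values because $\Delta>0$. ∎

### C.3 Proof of Proposition 4.6

Mark the second model by the superscript $0$. Equality of first stages gives $\int fN_w^*\phi=\int f^0N_w^{0*}\phi$ for all $\phi\in C_c^\infty((-1,1)^T)$. Take $\phi=N_{w'}^{0*}\psi$, with $\psi$ smooth and supported in $(-1+2\gamma,1-2\gamma)^T$. Exchange $w$ and $w'$ and subtract. The operators commute, so the right sides cancel.

Let $\tilde f$ be the analytic extension of $f$. We have shown that

$$(N_wN_{w'}^0-N_{w'}N_w^0)\tilde f=0$$

on an open set. The left side is real analytic, so it vanishes everywhere. The Fourier transform of $\tilde f$ is continuous and not identically zero. Hence the entire function $L_wL_{w'}^0-L_{w'}L_w^0$ vanishes on an open subset of $i\mathbb R^T$, and therefore identically. ∎

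## Appendix D: Proof of Theorem 4.4 and Corollary 4.5

Rigidity is necessary by Appendix B. Assume it, and put $U=V+\gamma a(\theta)$. For each $z$ and $w\in\mathcal A$, almost surely,

$$1\{W(z)=w\}=\prod_j1\{s_j(z_j-\gamma d_{w,j}-U_j)>0\}. \tag{D.1}$$

*Sufficiency.* Choose $l_j<r_j$ in $\mathcal M_j$. Differencing (D.1) in each coordinate gives

$$\sigma_w\sum_{y\in\prod_j\{l_j,r_j\}}(-1)^{\#\{j:\,y_j=l_j\}}\,1\{W(y+\gamma d_w)=w\}=1\{l<U<r\}.$$

The event on the right does not depend on $w$. It has positive probability by Assumption 2.4, since all corners lie in $[-1,1]^T$. By (2.1), its normalized indicator has width zero.

If $\mathcal Z=[-1,1]^T$ and $\gamma<1$, each $\mathcal M_j$ is an interval of length at least $2-2\gamma$. This proves Theorem 4.2(i).

*Necessity of two points.* Let $\omega\ge0$ have width zero. The families $h_u=1_{O_u}$ show that $\omega=0$ off $B$.

Fix $j$ and $w\in\mathcal A$. Let $\psi$ be smooth, with compact support on which the $j$th coordinate avoids $\mathcal Z_j-\gamma d_{w,j}$. Let $b(\theta)$ be bounded and vanish unless this support lies in the interior of $Q+\gamma a(\theta)$. Then

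$$h_w=b(\theta)\,\partial_j\psi(U)/f_\theta(V)$$

is invisible, as we see by integrating against (D.1) first in $U_j$. Hence $\mathbb E[\omega h_w]=0$.

Vary $b$, let $\psi$ range over a countable dense family, and then vary $w$. For almost every $\theta$, the distributional derivative $\partial_j\omega(\cdot,\theta)$ vanishes in the interior of $Q$ wherever $U_j\notin\mathcal M_j$.

If $\mathcal M_j$ has at most one point, then $\omega(\cdot,\theta)$ is constant in $v_j$ on each of at most two slabs covering $Q$. Each slab meets $\{|v_j|>1+\gamma_0\}$, where $\omega=0$. So $\omega=0$, a contradiction. ∎

*Proof of Corollary 4.5.* Translates of a two-point set share two points only if they coincide. With binary instruments the criterion is therefore rigidity with all $d_w$ equal. By (D.1) and monotonicity, this is statement (a).

For (b), suppose the carry-over is rigid. Without anticipation, the set on which the first $j$ treatments equal $w_1,\dots,w_j$ is the section of $R_w$ at any later coordinates with $s_ix_i>1$. So $d_{w,j}$ depends only on $w_1,\dots,w_j$. The two sets with $w_j=0$ and $w_j=1$ partition the corresponding set for $j-1$, so $d_{w,j}$ does not depend on $w_j$ either. Put $c_j=\gamma d_{w,j}$. Conversely, the displayed threshold model is rigid, and Theorem 4.2(i) applies. ∎

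## Appendix E: Proof of Theorem 5.1

Put $A=V-\gamma\theta$. A user always clicks when $z\ge A$ and never clicks when $z<V$, with inequalities read coordinatewise. Let $I=(-1,1]^T$ and

$$q_*=P(A\notin I\mid V\in I)=\mathbb E\Big[1-\prod_j(1-\gamma|\theta_j|/2)\Big].$$

With the binary value of $\rho$, we have $\rho/3\le q_*\le\rho$.

### E.1 Upper Bounds

With binary instruments, differencing (2.1) identifies $\mathbb E[m_{\mathbf 0}1\{V\in I\}]$ and $\mathbb E[m_{\mathbf 1}1\{A\in I\}]$. The weight $2^T1\{V\in I\}$ therefore has width at most

$$2^T\,\mathbb E\big|1\{V\in I\}-1\{A\in I\}\big|=2q_*.$$

With continuous instruments, take the density $p(v)=\prod_j2\cos^2(\pi v_j)$ on $[-1/2,1/2]^T$. Its Fisher information matrix is $4\pi^2$ times the identity. By Cauchy–Schwarz,

$$\|p(\cdot+y)-p\|_{L^1}\le\int|y\cdot\nabla p|\le2\pi\|y\|_2.$$

Fix $\theta^0\in(-1,1)^T$. Integrating (2.1) against $\partial p$ and its translate identifies $\mathbb E[m_{\mathbf 0}p(V)]$ and $\mathbb E[m_{\mathbf 1}p(A+\gamma\theta^0)]$. So the weight $4^Tp(V)$ has width at most $\mathbb E\min\{2,2\pi\gamma\|\theta-\theta^0\|_2\}$. Averaging over $\theta^0$ drawn from the law of $\theta$ gives the bound $2\pi\rho$.

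### E.2 Lower Bounds

Fix $\omega\ge0$ and write $\Gamma=\Gamma(\omega)$. Let $\mathcal C=\{A\le\mathbf 1,\ V>-\mathbf 1\}$. The family $h_{\mathbf 1}=1\{A\not\le\mathbf 1\}$, $h_{\mathbf 0}=-1\{V\not>-\mathbf 1\}$ is invisible, so $\mathbb E[\omega1_{\mathcal C^c}]\le\Gamma$.

In the continuous case let $\mathcal F_0=\sigma(V)$ and $\mathcal F_1=\sigma(A)$. In the binary case let them be generated by the cells obtained by cutting each coordinate of $V$, respectively $A$, at $\pm1$. Put $\omega_i=\mathbb E[\omega\mid\mathcal F_i]$.

For $g=\operatorname{sign}(\omega-\omega_i)$, the function $(g-\mathbb E[g\mid\mathcal F_i])/2$ is an invisible perturbation for the regime $(i,\dots,i)$. Hence

$$\mathbb E|\omega-\omega_i|\le2\Gamma,\qquad\mathbb E|\omega_0-\omega_1|\le4\Gamma. \tag{E.1}$$

*Binary instruments.* Since $\gamma\le1/2$, every noncentral cell of either partition has at least half its probability outside $\mathcal C$. Also $\mathbb E[\omega_i1_{\mathcal C^c}]\le3\Gamma$. Therefore

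$$\mathbb E[\omega_01\{V\notin I\}]\le6\Gamma,\qquad\mathbb E[\omega_11\{A\notin I\}]\le6\Gamma.$$

Because $\omega_0$ is constant on $\{V\in I\}$, (E.1) gives

$$(1-6\Gamma)q_*\le\mathbb E[\omega_01\{A\notin I\}]\le10\Gamma.$$

Thus $\Gamma\ge q_*/16\ge\rho/48$.

*Continuous instruments.* Write $\omega_0=4^Tp(V)$, where $p$ is now some probability density on $[-2,2]^T$. Write $\omega_11\{A\in[-3/2,1]^T\}=4^Tq(A)$, with $q$ supported in $[-3/2,1]^T$. This truncation removes mass at most $\Gamma$, because $\mathcal C\subseteq\{A\in[-3/2,1]^T\}$.

Each function $q(\cdot-\gamma\theta)$ is supported in $[-2,2]^T$, so (E.1) gives $\mathbb E\|p-q(\cdot-\gamma\theta)\|_{L^1}\le5\Gamma$. With $\zeta=\theta-\theta'$, it follows that

$$\mathbb E\|p(\cdot+\gamma\zeta)-p\|_{L^1}\le10\Gamma. \tag{E.2}$$

Condition on $|\zeta_1|,\dots,|\zeta_T|$, not all zero. The signs of the nonzero coordinates are independent and fair. The covariance matrix $\Sigma$ of $p$ has diagonal entries at most $4$. By Markov's inequality, $\zeta^\top\Sigma\zeta\le8\|\zeta\|_2^2$ with conditional probability at least $1/2$.

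On that event take $n=\lceil12/(\gamma\|\zeta\|_2)\rceil$. The means of $\zeta\cdot v$ under $p$ and $p(\cdot+n\gamma\zeta)$ differ by at least $12\|\zeta\|_2$. By Chebyshev's inequality, each law puts mass at most $8/36<1/4$ beyond the midpoint of the two means. Their $L^1$ distance is therefore at least one. The triangle inequality gives

$$\|p(\cdot+\gamma\zeta)-p\|_{L^1}\ge1/n\ge\min\{1,\gamma\|\zeta\|_2\}/13.$$

By (E.2), $\Gamma\ge\rho/260$. In both cases, (B.1) completes the proof. ∎
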